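\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Maximum Likelihood Localization of a Radiation Source of Unknown Intensity with Any Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exactly $N+1$ sensors in $\R^N$ and noise free readings, the likelihood of a radiation source of unknown intensity is known to have no false stationary point in the convex hull of the sensors. This paper treats any number of sensors and Poisson counts. We show that an array keeps this property, for all sensor efficiencies and all sufficiently weak attenuation, if and only if it lies on a sphere. For sensors anywhere on a circle and arbitrary attenuation, we determine the largest concentric disk that is always free of false stationary points. It covers more than $80\%$ of the enclosed area. In every dimension, any smaller concentric ball is free of them if there is no attenuation or if the sensors are spread evenly enough. On these disks and balls, projected gradient ascent converges geometrically to the maximum likelihood estimate from every start, except with a probability exponentially small in the total count. For arrays of arbitrary shape, a convex program supplies a provably good start.
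\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{arlier} guarantees for gradient based localization of a radioactive source were obtained for the smallest possible array. It was shown in \cite{BDMB} that if a source of known intensity lies in the open convex hull of $N+1$ sensors in $\R^N$, then a class of cost functions has no false stationary point in that hull. Baidoo-Williams \cite[Theorem 3]{BW} stated the same conclusion for the Poisson likelihood with unknown intensity and noise free readings. The proof in \cite{BW} rests on a null space of dimension one, and so does not survive the addition of a single sensor.

Larger arrays matter in practice, since a monitored site is usually ringed by many detectors. Their likelihood can have several local maxima. The remedy in \cite{Bai14,Bai15} is an initial estimate that is asymptotically in the right basin. Unimodality is known in two settings with a continuum of observation points. Anderson \emph{et al.} \cite{And} proved it, on either side of the track, for a detector moving along a straight line. For a uniform continuous circle of detectors without attenuation, the likelihood is that of the wrapped Cauchy law, whose unimodality is classical \cite{Copas,KT}. Cox and Partensky \cite{CP} observed that, without attenuation, detectors on a circle cannot distinguish a source from its inverse in that circle. Stationary points for range measurements, where no intensity is estimated, are studied in \cite{PS}. We know of no earlier theorem that excludes false stationary points of the present likelihood, beyond a neighborhood of the source, for a finite array of more than $N+1$ sensors.

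Our starting point is that $N+1$ sensors in general position always lie on a sphere. This property turns out to be the one that matters. The contributions are the following.
\begin{enumerate}
\item The theorem of \cite{BW} is extended to arbitrary readings. For every array and attenuation, a convex program recovers a source in the hull from noise free readings, and under small noise it starts gradient ascent in the basin of the global maximum (Theorem \ref{tany}).
\item The whole hull is free of false stationary points, for all efficiencies and all sufficiently weak attenuation, exactly when the sensors lie on a sphere (Theorems \ref{thull} and \ref{tsharp}). Without attenuation this holds on the whole open ball, under a noise condition that does not involve the geometry (Theorem \ref{tzero}).
\item For any number of sensors on a circle and any attenuation, the sharp radius of the disk free of false stationary points is found. It always exceeds $0.894$ times the radius of the circle (Theorems \ref{tring} and \ref{tsharp}).
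\item For these disks and balls, and for evenly spread arrays in any dimension and with any attenuation, the likelihood of the actual Poisson counts has one stationary point with high probability. A deterministic iteration finds it from every start, without the random projections of \cite{BDMB,BW} (Theorem \ref{tmain}).
\end{enumerate}

Section \ref{sps} states the problem and Section \ref{sprofit} describes the profit function and the algorithm. Section \ref{smain} proves the main results. Section \ref{scounter} gives the matching counterexamples, and Section \ref{scon} concludes.

\section{Problem Statement}\label{sps}
A source of intensity $A^*>0$ is at $y^*\in\R^N$, and $n$ sensors are at $x_1,\dots,x_n$. Their closed convex hull is $K$. For a trial location $y$ put $d_i=\|x_i-y\|$ and $d_i^*=\|x_i-y^*\|$. A source of intensity $A$ at $y$ produces the mean counts
\begin{equation}\label{model}
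z_i=Ac_i\frac{e^{-\alpha d_i}}{d_i^2}=Ac_ie^{-\Phi(x_i,y)},
\end{equation}
where
\[
\Phi(x,y)=\alpha\|x-y\|+2\log\|x-y\|.
\]
The means produced by the true source are denoted $z_i^*$. The readings $s_i$ are independent Poisson variables with these means. They are called \emph{noise free} if $s_i=z_i^*$. We always suppose that the total count $S=\sum_i s_i$ is positive. As in the likelihood of \cite{BW}, there is no background term.

The first two assumptions hold throughout.
\begin{assumption}\label{agen}
The points $x_1,\dots,x_n,y^*$ are distinct, and no hyperplane contains all the sensors.
\end{assumption}
\begin{assumption}\label{aknown}
The attenuation $\alpha\ge0$ and the efficiencies $c_i>0$ are known, while $A^*$ and $y^*$ are not. Absorbing a constant into $A^*$, we take $\sum_ic_i=1$.
\end{assumption}
The third is used only where it is named.
\begin{assumption}\label{asph}
$N\ge2$ and $\|x_i\|=1$ for all $i$.
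\end{assumption}
\begin{remark}
A sphere of radius $R$ is reduced to the unit sphere by a change of units, which replaces $\alpha$ by $\alpha R$. The setting of \cite{BW} is $n=N+1$ with equal $c_i$, where cosphericity is automatic.
\end{remark}
\begin{problem}
For which arrays with $n\ge N+1$, and on which regions, does the likelihood have a single stationary point? Can that point be computed from noisy readings without a good initial guess?
\end{problem}

\section{The profit function and its projected gradient ascent}\label{sprofit}
Up to a constant the log-likelihood is
\[
L(A,y)=\sum_i(s_i\log z_i-z_i).
\]
A pair $(A,y)$ with $z_i=s_i$ for all $i$ is called an \emph{exact fit}. If an exact fit exists, the exact fits are precisely the global maximizers of $L$.

For fixed $y$ the best intensity is $\hat A(y)=S/\sum_ic_ie^{-\Phi(x_i,y)}$. Unless stated otherwise, $z_i$ is evaluated at $A=\hat A(y)$, so that
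\begin{equation}\label{zerosum}
\sum_i(s_i-z_i)=0.
\end{equation}
Then $L(\hat A(y),y)/S$ differs by a constant from the profit function
\begin{equation}\label{profit}
J(y)=-\sum_i\frac{s_i}{S}\Phi(x_i,y)-\log\sum_ic_ie^{-\Phi(x_i,y)}.
\end{equation}
We write $J^*$ for $J$ with noise free readings. Gradients are taken with respect to $y$, so
\[
\nabla\Phi(x_i,y)=-\Big(\frac{\alpha}{d_i}+\frac{2}{d_i^2}\Big)(x_i-y).
\]
By (\ref{zerosum}), for all $v\in\R^N$ and all $\kappa\in\R$,
\begin{equation}\label{score}
S\ip{\nabla J(y)}{v}=\sum_i(s_i-z_i)\big(\kappa-\ip{\nabla\Phi(x_i,y)}{v}\big).
\end{equation}
In particular $\nabla J^*(y^*)=0$. A second differentiation gives
\begin{equation}\label{hess}
v^\top\nabla^2J^*(y^*)v=-\operatorname{Var}\ip{\nabla\Phi(x_i,y^*)}{v},
\end{equation}
where $i$ is drawn with probability proportional to $z_i^*$.

For $0<a<1$ let $B_a=\{y:\|y\|\le a\}$, and let $\Pi_a$ be the Euclidean projection onto $B_a$. Under Assumption \ref{asph} the algorithm is
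\begin{equation}\label{alg}
y[k+1]=\Pi_a\big(y[k]+\mu\nabla J(y[k])\big).
\end{equation}
A point $y\in B_a$ is \emph{stationary on $B_a$} for a function $f$ if $\ip{\nabla f(y)}{y'-y}\le0$ for all $y'\in B_a$. For $f=J$ these are the fixed points of (\ref{alg}). They include the zeros of the gradient and the boundary points at which the iteration would stall. At such a point, $f$ has nonpositive derivative along every smooth path that starts there and stays in $B_a$.

We call $f\in C^2(B_a)$ \emph{strongly unimodal} if it has exactly one stationary point $\hat y$ on $B_a$ and $\nabla^2f(\hat y)$ is negative definite. The point $\hat y$ is then the maximizer of $f$ on $B_a$. The following standard facts explain the use of this notion.

\begin{lemma}\label{lalg}
(a) Let $f\in C^2(B_a)$ have exactly one stationary point $\hat y$, and let $\mu>0$ satisfy $\mu\|\nabla^2f\|\le1$ on $B_a$. Then (\ref{alg}), applied to $f$, converges to $\hat y$ from every start in $B_a$. If $f$ is strongly unimodal, the convergence is geometric, uniformly in the start.

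(b) Let $\mathcal F\subset C^2(B_a)$ be a compact set of strongly unimodal functions. There are $\eta,m>0$ such that every $f$ within $C^2$ distance $\eta$ of $\mathcal F$ is strongly unimodal, and its maximizer obeys $m\|y-\hat y\|\le\|\nabla f(y)\|$ for all $y\in B_a$.
\end{lemma}
\begin{proof}
(a) Each step raises $f$ by at least $\|y[k+1]-y[k]\|^2/(2\mu)$. Hence the steps tend to zero and every limit point is a fixed point, so $y[k]\to\hat y$. If $\nabla^2f(\hat y)\prec0$, the iteration is a contraction on a small relatively open ball about $\hat y$. By continuity and compactness, all orbits enter this ball within a common number of steps.

(b) By compactness it suffices to treat a neighborhood of one $f_0\in\mathcal F$. Choose $m_0>0$ and a convex, relatively open neighborhood $U$ of its maximizer on which $\nabla^2f_0\preceq-2m_0I$. For $f$ near $f_0$ we have $\nabla^2f\preceq-m_0I$ on $U$, and $\|\nabla f\|$ is bounded away from zero off $U$. Also every stationary point $\hat y$ of $f$ lies in $U$, since otherwise a limit would give a stationary point of $f_0$ outside $U$. For $y\in U$,
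\begin{align*}
m_0\|y-\hat y\|^2&\le\ip{\nabla f(y)-\nabla f(\hat y)}{\hat y-y}\\
&\le\ip{\nabla f(y)}{\hat y-y}.
\end{align*}
This gives uniqueness and the stated bound on $U$. Off $U$ the bound holds for small $m$ because $\|y-\hat y\|\le2$.
\end{proof}

For arrays of arbitrary shape we also use
\begin{equation}\label{H}
H(y)=\max_i\ \frac{s_i}{c_i}\,d_i^2e^{\alpha d_i}.
\end{equation}
This is the least intensity at which a source at $y$ has every mean count at least as large as the reading. Since $d^2e^{\alpha d}-d^2$ is convex and nondecreasing for $d\ge0$, the function $H$ is strongly convex on $\R^N$. Its unique minimizer is denoted $\tilde y$. Computing $\tilde y$ is a weighted one-center problem. It is related to the intersection of balls used in \cite{BH}. A different minimax initialization appears in \cite{MDD}.

\section{The main results}\label{smain}
We begin with arrays of arbitrary shape. For noise free readings, parts (a) and (c) of the first theorem give \cite[Theorem 3]{BW}.

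\begin{theorem}\label{tany}
Let $N\ge1$, $n\ge N+1$ and $\alpha\ge0$ be arbitrary.

(a) Let $y^*\in K$ be at distance $r\ge0$ from the boundary of $K$, and let $|s_i-z_i^*|\le\epsilon z_i^*$ for all $i$, with $0\le\epsilon<1$. Then $E=\|\tilde y-y^*\|$ obeys
\[
E^2+2rE\le\frac{2\epsilon}{1-\epsilon}\max_id_i^{*2}.
\]

(b) If moreover $r>0$, and $\epsilon$ is below a positive threshold depending on the array, $\alpha$ and $y^*$, then $J$ has a unique maximizer on $K$. Gradient ascent on $J$ with a small step, started at $\tilde y$, converges to it geometrically.

(c) Let $n=N+1$ and let the readings be arbitrary. A point $y$ of the open hull has $\nabla J(y)=0$ if and only if $y=\tilde y$. Such a point is an exact fit, and so maximizes $J$ over $\R^N$.
\end{theorem}
\begin{proof}
(a) Suppose $E>0$. The point $y^*-r(\tilde y-y^*)/E$ is in $K$, so some sensor has $\ip{x_i-y^*}{\tilde y-y^*}\le-rE$. For that sensor $\|x_i-\tilde y\|^2\ge d_i^{*2}+2rE+E^2$. The claim follows from
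\begin{align*}
(1+\epsilon)A^*&\ge H(y^*)\ge H(\tilde y)\\
&\ge(1-\epsilon)A^*\Big(1+\frac{2rE+E^2}{d_i^{*2}}\Big).
\end{align*}
Taking $\epsilon=0$ and treating an exact fit as the source, we also see that any exact fit located in $K$ is located at $\tilde y$.

(b) By the last observation, $y^*$ is the only maximizer of $J^*$ on $K$. Since $y^*$ is interior, $\ip{\nabla\Phi(x_i,y^*)}{v}$ takes both signs when $v\ne0$. So $\nabla^2J^*(y^*)\prec0$ by (\ref{hess}). As $\epsilon\to0$, $J\to J^*$ in $C^2$ on compact sets avoiding the sensors. Also $J\to-\infty$ at each sensor, uniformly for $\epsilon\le1/2$. Hence the maximizers of $J$ on $K$ tend to $y^*$, as does $\tilde y$ by (a). On a fixed ball about $y^*$ inside $K$, the Hessian of $J$ is uniformly bounded and uniformly negative definite for small $\epsilon$. The maximizer is therefore unique, and a small gradient step is a contraction on a ball about it that contains $\tilde y$.

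(c) As in \cite{BW}, the null space of the matrix with columns $x_i-y$ is spanned by the barycentric coordinates of $y$, which are positive. So if $\nabla J(y)=0$, the residuals $s_i-z_i$ are all positive, all negative or all zero. By (\ref{zerosum}) they are all zero, and then $y=\tilde y$. (At this step \cite{BW} sets $A=A^*$, which (\ref{zerosum}) makes unnecessary.)

Conversely let $\tilde y$ be in the open hull. The gradient of each term attaining the maximum in (\ref{H}) is a positive multiple of $\tilde y-x_i$, and zero is a convex combination of these gradients. So $\tilde y$ is in the hull of the corresponding sensors, and all $N+1$ terms must attain the maximum. Thus $(H(\tilde y),\tilde y)$ is an exact fit and $\nabla J(\tilde y)=0$.
\end{proof}

We now turn to arrays on a sphere, for which no initialization is needed. Without attenuation, the tolerable noise can be stated through Pearson's statistic
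\[
\chi^2=\sum_i\frac{(s_i-z_i^*)^2}{z_i^*}.
\]

\begin{theorem}\label{tzero}
Under Assumption \ref{asph}, let $\alpha=0$, $0<a<1$ and $y^*\in B_a$. If
\begin{equation}\label{pearson}
\chi^2<\min_iz_i^*,
\end{equation}
then $J$ has exactly one stationary point on $B_a$. Further, $J^*$ is strongly unimodal on $B_a$ with maximizer $y^*$.
\end{theorem}
\begin{proof}
Put $(b_0,b)=(1+\|y\|^2,\,2y)/A$, a homogeneous form of the parametrization used in \cite{KT}. Then
\begin{equation}\label{lin}
c_i/z_i=b_0-\ip{x_i}{b}.
\end{equation}
The map $(A,y)\mapsto(b_0,b)$ is a diffeomorphism from $\{A>0,\|y\|<1\}$ onto $\{\|b\|<b_0\}$. It takes $\{A>0,\ y\in B_a\}$ onto the convex cone $\{b_0>0,\ \|b\|\le2ab_0/(1+a^2)\}$.

Let $y$ be stationary on $B_a$, with means $z_i$. Let $z_i'$ be the means of any source in $B_a$. Move from the first to the second along a segment of the cone. By (\ref{lin}), $z_i$ has initial derivative $z_i(z_i'-z_i)/z_i'$. At the start $\partial_AL=0$ and $\nabla L=S\nabla J$, so the initial derivative of $L$ is nonpositive:
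\begin{equation}\label{vi}
\sum_i\frac{(s_i-z_i)(z_i'-z_i)}{z_i'}\le0.
\end{equation}
With $z'=z^*$, completing the square turns (\ref{vi}) into
\[
\sum_i\frac{(2z_i-s_i-z_i^*)^2}{z_i^*}\le\chi^2.
\]
By (\ref{pearson}), $|2z_i-s_i-z_i^*|<z_i^*$. Hence $z_i>s_i/2$ for all $i$, at every stationary point.

Now let $z$ and $z'$ both come from stationary points. Adding (\ref{vi}) to the same inequality with their roles exchanged gives
\[
\sum_i\frac{(z_i-z_i')^2(z_i+z_i'-s_i)}{z_iz_i'}\le0.
\]
So $z=z'$. By (\ref{lin}) and Assumption \ref{agen} the two points coincide. A stationary point exists because $J$ attains its maximum on $B_a$.

It remains to check the Hessian of $J^*$. If the variance in (\ref{hess}) vanishes, then for some $\kappa$ the affine function
\[
x\mapsto\ip{x-y^*}{v}-\kappa\big(1+\|y^*\|^2-2\ip{x}{y^*}\big)
\]
vanishes at every sensor, hence everywhere. Taking $x=y^*$ gives $\kappa=0$, and then $v=0$.
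\end{proof}

\begin{remark}
Since $\chi^2$ has mean $n$, condition (\ref{pearson}) fails with probability at most $n/\min_iz_i^*$, wherever the sensors are on the sphere. It does not involve $a$, so it leaves at most one zero of $\nabla J$ in the open unit ball. No larger ball will do, because $J$ is invariant under inversion in the sphere when $\alpha=0$; compare \cite{CP}.
\end{remark}

The next theorem reaches the conclusion of \cite{BW} on the entire hull with any number of sensors. It does not follow from Theorem \ref{tzero} by continuity in $\alpha$, because the hull extends to the sensors, where $J$ is singular. Let $w$ be the width of $K$, that is, the least distance between two parallel hyperplanes enclosing it. Let $h=\min_{i\ne j}\|x_i-x_j\|$ and $c_{\min}=\min_ic_i$.

\begin{theorem}\label{thull}
Under Assumption \ref{asph}, suppose
\begin{equation}\label{weak}
0\le\alpha\le wh\sqrt{c_{\min}}/900.
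\end{equation}
For every $y^*$ in the open hull, $y^*$ is the only zero of $\nabla J^*$ in the open hull.
\end{theorem}
\begin{proof}
We may take $A^*=1$. Suppose $y\ne y^*$ is another zero. Put
\begin{gather*}
E=\|y-y^*\|,\qquad R_i=d_i^{*2}/d_i^2,\\
\kappa=1/\hat A(y),\qquad T=\max_i|\kappa-R_i|.
\end{gather*}
All of $E,w,h,d_i,d_i^*$ are at most $2$. We have the identities
\begin{align*}
d_i^{*2}&=d_i^2-2\ip{x_i-y}{y^*-y}+E^2,\\
1-\|y\|^2&=d_i^2+2\ip{x_i-y}{y}.
\end{align*}
With $\beta=E^2/(1-\|y\|^2)$ and $v=y^*-y-\beta y$ they give
\begin{equation}\label{Ri}
R_i=1+\beta-2\ip{x_i-y}{v}/d_i^2.
\end{equation}

If an affine function $f$ vanishes somewhere in $K$, then $\max_if(x_i)\ge0\ge\min_if(x_i)$. The largest and smallest of the numbers $f(x_i)/d_i^2$ therefore differ by at least $w/4$ times the norm of the gradient of $f$. Apply this to $2\ip{x-y}{v}$, and to $\|x-y\|^2-\|x-y^*\|^2$, which vanishes at $(y+y^*)/2$. In both cases $f(x_i)/d_i^2$ is a constant minus $R_i$, so
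\[
\|v\|\le4T/w,\qquad 0<E\le4T/w.
\]
The second function also shows that $\min_iR_i\le1$. Hence $R_i\le1+2T$ and $R_iE\le12T/w$ for all $i$.

Define
\begin{align*}
e_i&=\kappa(z_i^*-z_i)/z_i^*=\kappa-R_ie^{\alpha(d_i^*-d_i)},\\
\tau_i&=\kappa-R_i+\alpha\ip{x_i-y}{v}/d_i.
\end{align*}
By (\ref{Ri}), $\tau_i$ is a constant minus $\ip{\nabla\Phi(x_i,y)}{v}$. So (\ref{zerosum}) and (\ref{score}) give
\begin{equation}\label{orth}
\sum_iz_i^*e_i=0,\qquad\sum_iz_i^*e_i\tau_i=0.
\end{equation}
Since $|e^{\alpha(d_i^*-d_i)}-1|\le2\alpha E$, we have
\begin{gather*}
|e_i-(\kappa-R_i)|\le24\alpha T/w\le T/2,\\
|e_i-\tau_i|\le28\alpha T/w.
\end{gather*}

Let $X=(\sum_iz_i^*e_i^2)^{1/2}$. As $z_i^*\ge c_ie^{-2\alpha}/4\ge c_{\min}/16$ and $\max_i|e_i|\ge T/2$,
\begin{equation}\label{Xlow}
X\ge T\sqrt{c_{\min}}/8>0.
\end{equation}
Let $x_j$ be a sensor nearest to $y^*$. Every other sensor has $d_i^*\ge h/2$, so $\sum_{i\ne j}z_i^*\le4/h^2$. The first equation in (\ref{orth}) and the Cauchy--Schwarz inequality give
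\[
\sum_iz_i^*|e_i|\le2\sum_{i\ne j}z_i^*|e_i|\le4X/h.
\]
The second equation then gives
\[
X^2=\sum_iz_i^*e_i(e_i-\tau_i)\le\frac{112\,\alpha TX}{wh}.
\]
With (\ref{Xlow}) this forces $\alpha\ge wh\sqrt{c_{\min}}/896$, contrary to (\ref{weak}).
\end{proof}

Strong attenuation calls for a different argument, as no linearization like (\ref{lin}) is available. In the plane we count sign changes, in the spirit of the theory of Chebyshev systems \cite{KS}.

Let $N=2$ and $x(\theta)=(\cos\theta,\sin\theta)$. Write $\Phi(\theta,y)$ for $\Phi(x(\theta),y)$ and $\Gamma(\theta,y)=\nabla\Phi(\theta,y)$. Primes on these functions denote derivatives in $\theta$. For $\|y\|<1$ put
\[
d=\|x(\theta)-y\|,\quad\gamma=\frac{1-\|y\|^2+d^2}{2d},\quad t=\frac{\alpha d}{2},
\]
and define
\begin{equation}\label{W}
W=t(t+3)\gamma^3+2\gamma-(1+t)d.
\end{equation}
Thus $W$ is an explicit function of $\alpha$, $\|y\|$ and $d\in[1-\|y\|,1+\|y\|]$. The \emph{critical radius} is
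\[
\rho(\alpha)=\sup\{a<1:\ W>0\text{ for all }\theta\text{ and all }y\in B_a\}.
\]

\begin{lemma}\label{lW}
(a) $\det[\Gamma',\Gamma'']$ has the sign of $W$.

(b) $\rho(0)=1$, and $2/\sqrt5<\rho(\alpha)<1$ for every $\alpha>0$.

(c) If $\rho(\alpha)<\|y\|<1$, then $W<0$ for some $\theta$.
\end{lemma}
\begin{proof}
(a) Write $x(\theta)=y+d\,u$ with $u=(\cos\omega,\sin\omega)$. Then $\gamma=\ip{x(\theta)}{u}=d+\ip{y}{u}$ and $\omega'=\gamma/d>0$. We may therefore use derivatives in $\omega$, denoted by dots. With $g=d/(2+\alpha d)$ we have $\Gamma=-u/g$, so
\[
\det[\dot\Gamma,\ddot\Gamma]=(g+\ddot g)/g^3.
\]
Put $\nu=\ip{y}{\dot u}$. Then $\gamma^2+\nu^2=1$, $\dot\nu=d-\gamma$ and $\dot\gamma=\dot d+\nu$. These relations give
\[
\dot d=-\frac{\nu d}{\gamma},\qquad\ddot d=d\Big(\frac{2\gamma-d}{\gamma^3}-1\Big).
\]
Consequently
\begin{align}
g+\ddot g&=\frac{d}{2(1+t)}+\frac{\ddot d}{2(1+t)^2}-\frac{t\,\dot d^{\,2}}{d(1+t)^3}\notag\\
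&=\frac{d\,W}{2(1+t)^3\gamma^3}.\label{gW}
\end{align}

(b) Put $P=1-\|y\|^2=d(2\gamma-d)$. For $\alpha=0$, $W=P/d>0$. Now let $\alpha>0$ and $\zeta=d/\gamma\in(0,2)$, so that $P=\gamma^2\zeta(2-\zeta)$. By the inequality of arithmetic and geometric means,
\begin{align}
W/\gamma&=\gamma^2t^2+(2-\zeta)+(3\gamma^2-\zeta)t\notag\\
&\ge t\Big(2\sqrt{P/\zeta}+\frac{3P}{\zeta(2-\zeta)}-\zeta\Big).\label{Wlow}
\end{align}
The same inequality, with three terms, gives
\[
\frac{2}{\sqrt{5\zeta}}+\frac\zeta4\ge\frac{3}{20^{1/3}}>1.1.
\]
We also have
\[
\frac{3}{5\zeta(2-\zeta)}>\frac{5\zeta}{4}-1.1.
\]
This is clear for $\zeta\le0.88$. For larger $\zeta$ it follows from $\zeta(2-\zeta)\le2.25-\zeta$ and
\[
\tfrac54(\zeta-0.88)(2.25-\zeta)\le\tfrac54(0.685)^2<\tfrac35.
\]
Adding the two estimates shows that (\ref{Wlow}) is positive when $P\ge1/5$. By compactness, $\rho(\alpha)>2/\sqrt5$.

If $d$ is fixed and $\|y\|\to1$, then $W\to td\big((t+3)d^2/8-1\big)$. This is negative for small $d$, so $\rho(\alpha)<1$.

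(c) Some point of smaller norm than $y$ has $W\le0$ at some distance $d$. The same distance occurs for $y$, with a strictly smaller $\gamma$. For fixed $d$, $W$ is strictly increasing in $\gamma$.
\end{proof}

Call a smooth function on a circle \emph{simple} if it has exactly two critical points, both nondegenerate. A simple function takes each value at most twice. In a connected family of functions on a circle, continuous in $C^2$ and without degenerate critical points, the number of critical points is constant by the implicit function theorem.

\begin{lemma}\label{llevel}
Let $f$ be smooth near the disk $B_a$. Suppose $\nabla f\ne0$ on $B_a$ and the restriction of $f$ to the boundary is simple. Then any two distinct points of $B_a$ with the same value of $f$ are joined in $B_a$ by a smooth arc with nonzero velocity on which $f$ is constant.
\end{lemma}
\begin{proof}
The maximum and minimum of $f$ are each attained at a single point, on the boundary. The common value therefore lies strictly between them. It is a regular value of $f$ and of its restriction to the boundary, where it is taken exactly twice. The level set is thus a compact one-dimensional manifold with two boundary points. It has no closed component, since such a curve would enclose a zero of $\nabla f$. So it is a single arc.
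\end{proof}

\begin{lemma}\label{lsimple}
Let $0<a<\rho(\alpha)$. The following functions of $\theta$ are simple:

(a) $\ip{\Gamma(\theta,y)}{v}$, for $y\in B_a$ and $v\ne0$;

(b) $\Phi(\theta,y_1)-\Phi(\theta,y_2)$, for distinct $y_1,y_2\in B_a$.
\end{lemma}
\begin{proof}
(a) By Lemma \ref{lW}(a), $\Gamma'$ and $\Gamma''$ are linearly independent, so there is no degenerate critical point. The set of pairs $(y,v)$ is connected, and at $y=0$ the function is a sinusoid.

(b) By rotational symmetry,
\begin{equation}\label{rot}
\Phi(\theta,ax(\beta))=F(\theta-\beta)
\end{equation}
for an even function $F$. Differentiating in $\beta$ at $0$ gives $F'(\theta)=-\ip{\Gamma(\theta,ax(0))}{ax'(0)}$. So $F'$ is simple by (a).

Let $\theta$ be a critical point of the difference, and put $f(y)=\Phi'(\theta,y)$. Then $f(y_1)=f(y_2)$ and $\nabla f=\Gamma'\ne0$. The boundary values $F'(\theta-\beta)$ of $f$ form a simple function of $\beta$. Lemma \ref{llevel} gives an arc from $y_1$ to $y_2$ whose velocity is orthogonal to $\Gamma'$, hence never orthogonal to $\Gamma''$. Thus $\Phi''(\theta,\cdot)$ is strictly monotone along the arc, and the critical point is nondegenerate.

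The set of pairs of distinct points of a disk is connected. For $y_2=0$, the critical points are the two points of the circle nearest to and farthest from $y_1$. This proves (b).
\end{proof}

\begin{theorem}\label{tring}
Let any $n\ge3$ sensors lie on the unit circle, with any efficiencies, and let $\alpha\ge0$. If $0<a<\rho(\alpha)$ and $y^*\in B_a$, then $J^*$ is strongly unimodal on $B_a$ with maximizer $y^*$. In particular this holds with $a=2/\sqrt5$ for every $\alpha$.
\end{theorem}
\begin{proof}
Let $x_i=x(\theta_i)$. By Lemma \ref{lsimple}(a), for $y\in B_a$ the values of $\Gamma(\cdot,y)$ at three distinct angles are affinely independent. In particular $\Gamma(\cdot,y)$ is one-to-one, and $\nabla^2J^*(y^*)\prec0$ by (\ref{hess}).

Fix $y\in B_a$ with $y\ne y^*$. We construct a path from $y$ to $y^*$ whose initial direction improves the fit at all sensors at once. Put
\[
\Delta(\theta)=\log\frac{A^*}{\hat A(y)}+\Phi(\theta,y)-\Phi(\theta,y^*).
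\]
Then $\Delta(\theta_i)=\log(s_i/z_i)$ has the sign of $s_i-z_i$. By Lemma \ref{lsimple}(b), $\Delta$ has at most two zeros, so some residual is nonzero. By (\ref{zerosum}), $\Delta$ takes both signs. Hence it has exactly two zeros, $\theta_+$ and $\theta_-$.

Consider $f=\Phi(\theta_+,\cdot)-\Phi(\theta_-,\cdot)$ on $B_a$. Its gradient does not vanish, because $\Gamma$ is one-to-one in $\theta$. By (\ref{rot}) and the evenness of $F$,
\[
f(ax(\beta))=\Phi(\beta,ax(\theta_+))-\Phi(\beta,ax(\theta_-)),
\]
which is simple by Lemma \ref{lsimple}(b). Also $f(y)=f(y^*)$, since $\Delta(\theta_+)=\Delta(\theta_-)$. Lemma \ref{llevel} gives an arc $y_\lambda$, $0\le\lambda\le1$, in $B_a$ from $y$ to $y^*$, with velocity $v_\lambda\ne0$, on which $f$ is constant. Define
\[
\tau_\lambda(\theta)=\ip{\Gamma(\theta_+,y_\lambda)-\Gamma(\theta,y_\lambda)}{v_\lambda}.
\]
This function vanishes at $\theta_+$ and $\theta_-$. By Lemma \ref{lsimple}(a) it vanishes nowhere else. So for each fixed $\theta$ its sign does not depend on $\lambda$. Moreover
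\[
\int_0^1\tau_\lambda(\theta)\,d\lambda=\Delta(\theta)-\Delta(\theta_+)=\Delta(\theta).
\]
Thus $\tau_0(\theta_i)$ has the sign of $s_i-z_i$ for every $i$. By (\ref{score}),
\[
S\ip{\nabla J^*(y)}{v_0}=\sum_i(s_i-z_i)\tau_0(\theta_i)>0.
\]
As the arc stays in $B_a$, the point $y$ is not stationary on $B_a$.
\end{proof}

\begin{remark}
An inscribed triangle covers less than $42\%$ of the unit disk, while $B_{2/\sqrt5}$ covers $80\%$. The source in Theorem \ref{tring} need not lie in the hull, so the theorem adds to \cite{BW} even for three sensors. The uniform constant $2/\sqrt5=0.894\ldots$ is nearly optimal. Indeed $\alpha=4$, $\|y\|^2=13/16$ and $d=3/4$ give $W=-1/32$, so $\rho(4)<0.902$.
\end{remark}

For $N\ge3$ and $\alpha>0$ no ball works for all arrays (Theorem \ref{tsharp}(b)), so some condition on the array is necessary. Let $\sigma$ be the uniform probability measure on the unit sphere. Call the array \emph{$\delta$-uniform} if
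\[
\Big|\sum_ic_if(x_i)-\int f\,d\sigma\Big|\le\delta
\]
for every $1$-Lipschitz $f$. An example is obtained by dividing the sphere into cells of equal area and diameter at most $\delta$, and putting one of $n$ identical sensors anywhere in each cell. The limiting profit function is
\[
J_\sigma(y)=-\int p_{y^*}\Phi(\cdot,y)\,d\sigma-\log\int e^{-\Phi(\cdot,y)}d\sigma,
\]
where $p_y=e^{-\Phi(\cdot,y)}/\int e^{-\Phi(\cdot,y)}d\sigma$.

\begin{lemma}\label{lunif}
Let $N\ge2$, $\alpha\ge0$, $0<a<1$ and $y^*\in B_a$. Then $J_\sigma$ is strongly unimodal on $B_a$ with maximizer $y^*$.
\end{lemma}
\begin{proof}
As in (\ref{score}), for every $\kappa$,
\begin{equation}\label{cscore}
\ip{\nabla J_\sigma(y)}{v}=\int(p_{y^*}-p_y)\big(\kappa-\ip{\nabla\Phi}{v}\big)d\sigma.
\end{equation}
The analog of (\ref{hess}) shows that $\nabla^2J_\sigma(y^*)\prec0$, because $\ip{\nabla\Phi}{v}$ takes both signs on the sphere when $v\ne0$. Now let $y\in B_a$ with $y\ne y^*$, and write $d=\|x-y\|$.

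Suppose first that $y$ and $y^*$ are linearly independent. Let $v$ be the component of $y^*$ orthogonal to $y$, and take $\kappa=0$. Under reflection in $v^\perp$, the density $p_y$ is even and
\[
-\ip{\nabla\Phi}{v}=(\alpha/d+2/d^2)\ip{x}{v}
\]
is odd. If $\ip{x}{v}>0$, then $p_{y^*}$ is larger at $x$ than at its mirror image. So (\ref{cscore}) is positive. Since $v$ is tangent at $y$ to a circle contained in $B_a$, the point $y$ is not stationary.

Otherwise $y=\beta u$ and $y^*=\beta^*u$ with $\|u\|=1$ and $\beta<\beta^*$. With $\xi=\ip{x}{u}$ we have $d^2=1+\beta^2-2\beta\xi$. Regarding $\Phi$ as a function of $(\xi,\beta)$, we find
\[
-\partial_\xi\partial_\beta\Phi=\frac{\alpha(1-\beta\xi)}{d^3}+\frac{2(1-\beta^2)}{d^4}>0
\]
for all $|\beta|<1$ and $|\xi|\le1$. Hence $-\partial_\beta\Phi$ is strictly increasing in $\xi$. Integrating from $\beta$ to $\beta^*$ shows that $\log(p_{y^*}/p_y)$ is too. The latter vanishes at some $\xi_0$, since both densities have integral one. Take $v=u$ and $\kappa=\partial_\beta\Phi(\xi_0,\beta)$. Both factors in (\ref{cscore}) then have the sign of $\xi-\xi_0$. So $J_\sigma$ has positive derivative toward $y^*$, and $y$ is not stationary.
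\end{proof}

We can now state the guarantee for Poisson counts.

\begin{theorem}\label{tmain}
For $N\ge2$, $\alpha\ge0$ and $0<a<1$ there are $\delta,\mu_0>0$, depending only on $N,\alpha,a$, with the following property. Let any number of sensors obey Assumption \ref{asph}, and suppose one of these conditions holds:

(a) $\alpha=0$;

(b) $N=2$ and $a<\rho(\alpha)$;

(c) the array is $\delta$-uniform.

\noindent Then for every $y^*\in B_a$, the only stationary point of $J^*$ on $B_a$ is $y^*$. Further, there is a constant $C$, independent of $A^*$ and $y^*$, such that for $0<\epsilon\le1$ the following hold with probability at least $1-Ce^{-\epsilon^2S/C}$, conditionally on the total count $S$:
\begin{enumerate}
\item $J$ has exactly one stationary point $\hat y$ on $B_a$, the maximum likelihood estimate over $B_a$;
\item $\|\hat y-y^*\|\le\epsilon$;
\item for $0<\mu\le\mu_0$, the iteration (\ref{alg}) converges to $\hat y$ geometrically, uniformly over all starts in $B_a$.
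\end{enumerate}
In case (c), $C$ depends only on $N,\alpha,a$.
\end{theorem}
\begin{proof}
In cases (a) and (b) let $\mathcal F$ consist of the functions $J^*$ as $y^*$ ranges over $B_a$. In case (c) use the functions $J_\sigma$ instead. The set $\mathcal F$ is a continuous image of $B_a$, so it is compact in $C^2(B_a)$. Its members are strongly unimodal by Theorem \ref{tzero}, Theorem \ref{tring} and Lemma \ref{lunif} respectively. Take $\eta$ and $m$ from Lemma \ref{lalg}(b).

For $x$ on the sphere and $y\in B_a$ we have $1-a\le\|x-y\|\le2$. So $\Phi$ and each of its derivatives are bounded in terms of $N,\alpha,a$. By (\ref{profit}), $\|\nabla^2J\|$ has such a bound for all arrays and readings. Let $\mu_0$ be the reciprocal of this bound. In case (c), $J^*$ is obtained from $J_\sigma$ by replacing $\sigma$ with the measure of mass $c_i$ at $x_i$. All integrands that occur in derivatives of order at most two are uniformly bounded and Lipschitz in $x$, and the denominators are bounded below. So we can fix $\delta$ such that $\|J^*-J_\sigma\|_{C^2}\le\eta/2$ for all $y^*\in B_a$. In every case, then, $J^*$ is within $\eta/2$ of $\mathcal F$ and is strongly unimodal. Its stationary point is $y^*$.

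Given $S$, the counts are the occupation numbers of $S$ independent draws $X_1,\dots,X_S$ of a sensor, with probabilities proportional to $z_i^*$. Therefore
\[
J(y)-J^*(y)=-\frac1S\sum_{j=1}^S\big(\Phi(X_j,y)-\mathbb E\,\Phi(X_j,y)\big).
\]
The derivatives of order at most two of this difference are Lipschitz in $y$, with a constant depending only on $N,\alpha,a$. Applying Hoeffding's inequality at the points of a sufficiently fine finite net of $B_a$ gives $\|J-J^*\|_{C^2}\le\eta/2$, except with probability at most $C_1e^{-S/C_1}$. On this event Lemma \ref{lalg} yields 1), 3) and $m\|\hat y-y^*\|\le\|\nabla J(y^*)\|$.

Finally, $\nabla J^*(y^*)=0$, so $\nabla J(y^*)$ is an average of $S$ independent, bounded, centered vectors. By Hoeffding's inequality in each coordinate, its norm exceeds $m\epsilon$ with probability at most $C_2e^{-\epsilon^2S/C_2}$. This gives 2). The constants $C_1,C_2$ depend only on $N,\alpha,a,\eta,m$, and in case (c) $\eta$ and $m$ do not depend on the array.
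\end{proof}

In case (c) the required total count does not grow with $n$. The guarantee therefore covers large networks in which most sensors register nothing.

\section{Counterexamples}\label{scounter}
This section shows that the radius in Theorem \ref{tring} is exact, that the theorem has no analog for general spherical arrays in higher dimensions, and that Theorem \ref{thull} requires a sphere. Call two distinct locations \emph{indistinguishable} if sources of suitable intensities at them give the same mean counts. If one is the source, the other is a second global maximizer of $J^*$.

\begin{theorem}\label{tsharp}
(a) Let $N=2$ and $\rho(\alpha)<a<1$. There are four sensors on the unit circle for which two interior points of $B_a$ are indistinguishable.

(b) Let $N\ge3$, $\alpha>0$ and $0<a<1$. There are $N+1$ sensors on the unit sphere, not in a hyperplane, for which two interior points of $B_a$ are indistinguishable.

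(c) Let $N\ge2$, and suppose the sensors do not lie on a sphere. There are positive efficiencies and a source in the open hull such that, for all sufficiently small $\alpha\ge0$, $J^*$ has a strict local maximum in the open hull with value less than $J^*(y^*)$.
\end{theorem}
\begin{proof}
(a) Take $\rho(\alpha)<\|y\|<a$ and use the notation of the proof of Lemma \ref{lW}. By Lemma \ref{lW}(c) and (\ref{gW}), $g+\ddot g<0$ at some $\omega_0$. Choose $v$ so that $g-\ip{u}{v}$ and its first derivative vanish at $\omega_0$. The second derivative there is $g+\ddot g<0$. So the function is negative at two nearby points, one on each side of $\omega_0$. At $\omega_0+\pi$ it equals $g(\omega_0+\pi)+g(\omega_0)>0$. Shrinking $v$ slightly keeps these three signs and makes the value at $\omega_0$ positive.

Thus $1+\ip{\Gamma}{v}=(g-\ip{u}{v})/g$ alternates in sign at four points of the circle. For small $\epsilon>0$ so does
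\[
\epsilon+\Phi(\theta,y+\epsilon v)-\Phi(\theta,y).
\]
Place sensors at four zeros of this function. Then $(A,y)$ and $(Ae^{-\epsilon},y+\epsilon v)$ give the same means.

(b) Take $0<\beta<a$, $y_1=(\beta,0,0,\dots,0)$ and $y_2=(0,\beta,0,\dots,0)$. For $x=(\xi_1,\dots,\xi_N)$ on the sphere,
\[
\Phi(x,y_1)-\Phi(x,y_2)=G(\xi_1)-G(\xi_2),
\]
where $G(\xi)=\alpha d+2\log d$ and $d=(1+\beta^2-2\beta\xi)^{1/2}$. Here $G'<0$, and
\[
\frac{G''}{(G')^2}=-\frac{4+\alpha d}{(2+\alpha d)^2}
\]
is strictly monotone in $\xi$ because $\alpha>0$. The curvature of a level curve of $G(\xi_1)-G(\xi_2)$ is a nonzero multiple of $G''(\xi_1)G'(\xi_2)^2-G''(\xi_2)G'(\xi_1)^2$. It is therefore nonzero where $\xi_1\ne\xi_2$.

Take a curved piece of a level curve in the open disk $\xi_1^2+\xi_2^2<1$, and let $Z$ be the set of points of the sphere lying over it. Over each point of the curve, $(\xi_3,\dots,\xi_N)$ ranges over a sphere of positive radius. So an affine function vanishing on $Z$ depends only on $(\xi_1,\xi_2)$. It then vanishes identically, as the curve is not straight. Hence $Z$ contains $N+1$ affinely independent points. Sensors at these points cannot distinguish $y_1$ from $y_2$.

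(c) Select $N+1$ affinely independent sensors and one more off their circumsphere. These $N+2$ points have an affine dependence $\sum\beta_i=0$, $\sum\beta_ix_i=0$, unique up to scale, and $\sum\beta_i\|x_i\|^2\ne0$. Scale it to make this sum positive, and choose $j$ with $\beta_j>0$. The other $N+1$ selected sensors, indexed by $I$, are affinely independent. Their circumsphere $\Sigma$, with center $o$ and radius $R$, obeys
\[
\beta_j\big(\|x_j-o\|^2-R^2\big)=\sum\beta_i\|x_i\|^2>0.
\]
So $x_j$ is outside $\Sigma$, and $\Sigma$ meets the open hull. Near such a meeting point choose $y_0$ inside $\Sigma$, and let $y^*$ be its inverse in $\Sigma$. We can arrange that both lie in the open hull and neither is a sensor. By the theorem of Apollonius, used in the same way in \cite{CP}, $\Sigma$ is a full level set of $\|x-y^*\|/\|x-y_0\|$.

First let $\alpha=0$ and give efficiency zero to the sensors outside $I$. Then $y_0$ is an exact fit. By Theorem \ref{tzero}, it is the only one inside $\Sigma$, and $\nabla^2J^*(y_0)\prec0$. Now give the other sensors small positive efficiencies. By the implicit function theorem a local maximum with negative definite Hessian persists near $y_0$. If it were an exact fit, the sensors in $I$ would force it to equal $y_0$, and sensor $j$ would then lie on $\Sigma$. So it is not an exact fit, and its value is less than $J^*(y^*)$. With the efficiencies fixed, the local maximum and this strict inequality persist for small $\alpha>0$.
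\end{proof}

\section{Conclusion}\label{scon}
The absence of false stationary points is not confined to minimal arrays. Under weak attenuation it holds on the whole hull, for all efficiencies, exactly when the sensors lie on a sphere. On a circle it holds for all arrays and all attenuations up to the sharp radius $\rho(\alpha)$, beyond which some arrays cannot identify the source at all. Evenly spread arrays extend it to any smaller concentric ball in any dimension. On these disks and balls the property survives Poisson noise, and projected gradient ascent needs no initialization.

The constant in (\ref{weak}) has not been optimized, and the constants $\delta$ and $C$ in Theorem \ref{tmain} come from compactness and are not explicit. We have not determined which larger arrays keep the whole hull under strong attenuation, nor treated an unknown background rate.

\end{document}
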